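# On the number of evaluations needed for solving $P_0$ complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For a complementarity problem on a box defined by a smooth $P_0$-function, every stationary point of the natural merit function is a solution. We determine the worst-case number of evaluations needed to reach one approximately. For 1-Lipschitz $P_0$-functions on $[0,1]^n$, with $n$ fixed and residual tolerance $\varepsilon\to0$, this number is $\Theta(\log^n(1/\varepsilon))$, so nested bisection is optimal up to a factor depending on $n$. The lower bound holds for randomized methods that use derivatives of all orders, even if all the minors of the Jacobian are positive. For $\varepsilon=2^{-80n^3}$ it exceeds $n^{2n}$. Thus, in contrast with the monotone case, no number of evaluations polynomial in $n$ and $\log(1/\varepsilon)$ suffices. For bounded Lipschitz Cartesian $P_0$-functions on a fixed product of $m$ convex bodies, the exponent of the logarithm is exactly $m$.

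**Keywords** Complementarity problems · Merit functions · $P$-functions · Evaluation complexity

**Mathematics Subject Classification (2020)** 90C33 · 90C60 · 65Y20

## 1 Introduction

Given $G:\mathbb R^n\to\mathbb R^n$ and a closed convex set $K$, the Variational Inequality problem $\mathrm{VI}(K,G)$ asks for $x\in K$ such that

$$G(x)^\top(x'-x)\ge0\quad\text{for all }x'\in K. \tag{1}$$

For $K=\mathbb R^n_+$ this is the Nonlinear Complementarity Problem, and for $K=\mathbb R^n$ it is the system $G(x)=0$. Unless otherwise stated we take $K=[0,1]^n$, so that a solution exists whenever $G$ is continuous. Then (1) is equivalent to the complementarity problem

$$G(x)+u-w=0,\quad x+v=e,\quad x^\top w=u^\top v=0,\quad x,u,w,v\ge0. \tag{2}$$

We call $x$ an *$\varepsilon$-solution* if it solves $\mathrm{VI}(K,G-p)$ for some vector $p$ with $\|p\|_\infty\le\varepsilon$.

The mapping $G$ is a *$P_0$-function* if, for all $x\ne x'$, there is an index $i$ such that

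$$x_i\ne x_i'\quad\text{and}\quad(x_i-x_i')(G_i(x)-G_i(x'))\ge0. \tag{3}$$

It is a *$P$-function* if the inequality can always be taken strict. Monotone mappings are $P_0$-functions, and so is the identity minus any mapping that is nonexpansive in the maximum norm.

A large literature replaces complementarity problems by the minimization of a merit function and proves that stationary points are solutions. See [2,8,9,13] and their references. In particular, Andreani, Júdice, Martínez and Patrício [2] studied the sum of squared residuals, called the natural merit function, in order to predict what general bound-constrained solvers can achieve. In this literature the $P_0$ condition is the usual substitute for monotonicity, and both hypotheses lead to the same kind of conclusion. That conclusion does not say how much work a solver must do.

For Lipschitz monotone mappings, cutting plane methods need a number of evaluations that is polynomial in $n$ and $\log(1/\varepsilon)$ [15]. For fixed points of mappings that are nonexpansive in the maximum norm, recursive bisection gives $O(\log^n(1/\varepsilon))$ [18], and Chen, Li and Yannakakis [4] reduced this to a polynomial bound. Without any structure, the deterministic cost in fixed dimension $n\ge2$ is of order $\varepsilon^{-(n-1)}$ [3,12]. One would like to know whether the polynomial bounds extend to all $P_0$-functions.

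We show that they do not, and we find the exact order of growth. Put $L=\log_2(1/\varepsilon)$. For $L\ge80n^3$, the worst-case number of evaluations needed to find an $\varepsilon$-solution for a 1-Lipschitz $P_0$-function lies between

$$\left(\frac{L}{6n}\right)^n\quad\text{and}\quad(9n^2L)^n.$$

The upper bound is proved in Section 2 and the lower bound, which is the main result, in Section 3. Section 4 treats products of convex sets.

The closest earlier construction that we know is the "herringbone" of Etessami, Papadimitriou, Rubinstein and Yannakakis [6]. It gives a squared logarithmic lower bound for Tarski fixed points on a planar grid. We borrow its idea of revealing the direction of the solution only on a hidden curve. To obtain one logarithmic factor per dimension we use a complete chain of hidden surfaces, and total positivity makes this chain compatible with the $P$ property.

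Lower bounds are also known for unique sink orientations, the combinatorial abstraction of $P$-matrix linear complementarity [17], and a superpolynomial one was obtained recently [19]. That model has only $2^n$ possible queries and no accuracy parameter. Ahmadi and Hall [1] proved a conditional hardness result for another class of functions without spurious critical points. We do not use these results.

**Notation**

The symbol $\|\cdot\|$ denotes the maximum norm and the induced matrix norm. Lipschitz constants refer to this norm, and $e$ is the vector of ones.

A matrix is *totally positive* if all its minors are positive.

An *algorithm* chooses points of $\mathbb R^n$ one at a time, as measurable functions of the earlier answers and possibly of a random seed, and finally outputs a point. In our upper bounds an *evaluation* returns $G(x)$. In our lower bounds it also returns the derivatives of all orders at $x$. Other operations are not counted.

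## 2 The natural merit function and nested bisection

We use two classical facts [8,14], the second of which goes back to Gale and Nikaido.

* If $G$ is a continuously differentiable $P_0$-function, the principal minors of $G'(x)$ are nonnegative. Consequently, for each $p\ne0$ there is an $i$ with $p_i\ne0$ and $p_i(G'(x)^\top p)_i\ge0$.
* If all the principal minors of $G'(x)$ are positive for all $x\in\mathbb R^n$, then $G$ is a $P$-function.

Write $z=(x,u,w,v)$ and $\Omega=\mathbb R^{4n}_+$. The natural merit function of (2) is

$$f(z)=\|G(x)+u-w\|_2^2+\|x+v-e\|_2^2+\sum_{i=1}^n\left[(x_iw_i)^2+(u_iv_i)^2\right]. \tag{4}$$

The first theorem is of a familiar type; compare [2,13]. We include it to show that $f$ has no spurious stationary points on our class of problems.

**Theorem 1** *If $G$ is a continuously differentiable $P_0$-function, every stationary point of $f$ over $\Omega$ solves (2).*

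*Proof* Let $p=G(x)+u-w$, $r=x+v-e$ and $d=G'(x)^\top p$. The derivatives of $f/2$ with respect to $x_i,w_i,u_i,v_i$ are

$$d_i+r_i+x_iw_i^2,\qquad -p_i+x_i^2w_i,\qquad p_i+u_iv_i^2,\qquad r_i+u_i^2v_i.$$

Each is nonnegative, and vanishes if its variable is positive.

If $p_i>0$, we obtain in turn $x_i,w_i>0$, $u_i=0$, $r_i\ge0$ and $d_i<0$. If $p_i<0$, we obtain $u_i,v_i>0$, $w_i=0$, $r_i<0$ and $d_i>0$. Thus $p_id_i<0$ whenever $p_i\ne0$, and therefore $p=0$.

The second and third derivatives now give $x_iw_i=u_iv_i=0$, so the first and fourth equal $r_i$. If $r_i>0$, then $x_i=v_i=0$ and $r_i=-1$, a contradiction. Hence $r=0$. □

Note that $x\in K$ is an $\varepsilon$-solution if and only if, for every $i$,

$$x_i>0\ \Rightarrow\ G_i(x)\le\varepsilon,\qquad x_i<1\ \Rightarrow\ G_i(x)\ge-\varepsilon. \tag{5}$$

This criterion is polynomially equivalent to a small value of $f$.

**Lemma 1** *Let $G$ be 1-Lipschitz and $0<\varepsilon\le1$. From an $\varepsilon$-solution one obtains, with one evaluation, a point $z\in\Omega$ with $f(z)\le n\varepsilon^2$. From $z\in\Omega$ with $f(z)\le(\varepsilon/4)^4$ one obtains an $\varepsilon$-solution with no evaluation.*

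*Proof* For the first claim take $v=e-x$. Put $w_i=\max\{G_i(x),0\}$ if $x_i=0$ and $u_i=\max\{-G_i(x),0\}$ if $x_i=1$, and let all other components of $w$ and $u$ be zero.

For the second, put $\beta=\varepsilon/4$. Each residual in (4) is at most $\beta^2$ in absolute value. Define $\hat x_i=0$ if $x_i\le\beta$, $\hat x_i=1$ if $v_i\le\beta$, and $\hat x_i=x_i$ otherwise. Since $|x_i+v_i-1|\le\beta^2$, the first two cases exclude each other, $\hat x\in K$ and $\|\hat x-x\|\le2\beta$.

If $\hat x_i>0$, then $x_i>\beta$ and $w_i\le\beta$. Hence $G_i(x)\le2\beta$ and $G_i(\hat x)\le4\beta$. Likewise, $\hat x_i<1$ gives $u_i\le\beta$ and $G_i(\hat x)\ge-4\beta$. □

For the upper bound we combine Tikhonov regularization [7] with nested bisection, which was used for fixed point problems in [10,18]. The following estimate controls the errors of the inner problems.

**Lemma 2** *Let $G$ be a 1-Lipschitz $P_0$-function, $0<\lambda\le1$, $\rho=2/\lambda$ and $A(x)=G(x)+\lambda x$. Let $\eta>0$, and suppose that for each $i$*

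$$|x_i-x_i'|\le\eta\quad\text{or}\quad(x_i-x_i')(A_i(x)-A_i(x'))\le\eta|x_i-x_i'|.$$

*Then $\|x-x'\|\le\rho^n\eta$.*

*Proof* Suppose not. Then, for some $k\in\{0,\dots,n-1\}$, the interval $(\rho^k\eta,\rho^{k+1}\eta]$ contains none of the numbers $|x_i-x'_i|$. The set $S=\{i:|x_i-x'_i|>\rho^{k+1}\eta\}$ is nonempty.

Let $x''$ agree with $x'$ on $S$ and with $x$ elsewhere, so that $\|x''-x'\|\le\rho^k\eta$. Applying (3) to $x$ and $x''$, we find $i\in S$ such that

$$(x_i-x_i')(A_i(x)-A_i(x'))\ge|x_i-x_i'|\left(\lambda|x_i-x_i'|-\rho^k\eta\right)>\eta|x_i-x_i'|.$$

This contradicts the hypothesis. □

**Theorem 2** *Let $0<\varepsilon\le1/2$ and $L=\log_2(1/\varepsilon)$. A deterministic algorithm finds an $\varepsilon$-solution for every 1-Lipschitz $P_0$-function with at most $(9n^2L)^n$ evaluations.*

*Proof* Take $\lambda=\varepsilon/2$ in Lemma 2 and put $\eta_k=(\varepsilon/2)(4\rho^n)^{k-n}$. We define procedures $\mathcal B_0,\dots,\mathcal B_n$. Given $x_{k+1},\dots,x_n$, procedure $\mathcal B_k$ returns a point $x\in K$ with these last coordinates, together with $A(x)$. This point satisfies (5) for $i\le k$, with $A$ and $\eta_k$ in place of $G$ and $\varepsilon$.

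Procedure $\mathcal B_0$ makes one evaluation. Procedure $\mathcal B_k$ first calls $\mathcal B_{k-1}$ with $x_k=0$, and returns the result if $A_k\ge0$ there. It then tries $x_k=1$, and returns the result if $A_k\le0$. Otherwise it bisects on $x_k$, with one call of $\mathcal B_{k-1}$ per step, until it has points $x^-,x^+$ with

$$A_k(x^-)<0\le A_k(x^+),\qquad|x_k^+-x_k^-|\le2\eta_{k-1}.$$

These points satisfy the hypothesis of Lemma 2 with $\eta=2\eta_{k-1}$: the second alternative holds for $i<k$, and the first for $i\ge k$. Since $A$ is 2-Lipschitz, $|A_k(x^-)|\le4\rho^n\eta_{k-1}=\eta_k$. So $\mathcal B_k$ may return $x^-$.

As $\|A(x)-G(x)\|\le\varepsilon/2$ on $K$, procedure $\mathcal B_n$ returns an $\varepsilon$-solution. Each $\mathcal B_k$ makes at most

$$2+\log_2(1/\eta_0)=3+L+2n+n^2(L+2)\le9n^2L$$

calls of $\mathcal B_{k-1}$. □

## 3 Hard problems with totally positive Jacobians

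We now show that none of the $n$ nested searches can be avoided. We construct thin random sets $Z_1\supset\dots\supset Z_n$, the last of which contains the solution. The position of $Z_j$ can be probed only from points of $Z_{j-1}$, and a probe that misses reveals only on which side it lies.

Assume that $L=\log_2(1/\varepsilon)\ge80n^3$, and define

$$q=\left\lfloor\frac{L}{5n}\right\rfloor,\qquad M=2^{q/4},\qquad\ell_j=M^{-13(n-j)},\qquad t_j=M^{-11}\ell_j\qquad(0\le j\le n).$$

Since $q\ge16n^2$, we have $\log_2q\le\sqrt q$ and $n\le\sqrt q/4$. Therefore

$$M\ge2^{4n^2}\ge3n2^n,\qquad q^n\le M,\qquad\varepsilon\le M^{-20n}. \tag{6}$$

Fix two $C^\infty$ functions on $\mathbb R$. The function $\chi$ has values in $[0,1]$, equals 1 on $[-1/2,1/2]$, has compact support in $(-1,1)$, and satisfies $|\chi'|\le3$. The function $\psi$ satisfies $0\le\psi'\le2$, and $\psi(s)=\operatorname{sign}s$ for $|s|\ge1$.

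For $1\le j\le n$ and $a=(a_{j+1},\dots,a_n)\in\mathbb Z^{n-j}$, let $\gamma_{j,a}\in[0,1]$ be a parameter. For $j=n$ there is a single parameter, and empty products equal 1. For $y\in\mathbb R^n$ define

$$\Gamma_j(y)=M^{-3}\ell_j\sum_a\gamma_{j,a}\prod_{i>j}\chi(y_i/\ell_j-a_i),\qquad h_j(y)=y_j-\Gamma_j(y),$$

$$Z_0=\mathbb R^n,\qquad Z_j=\{y:|h_i(y)|\le t_i\text{ for all }i\le j\}.$$

The term of index $a$ in $\Gamma_j$ is supported in the cylinder

$$C_{j,a}=\{y:|y_i/\ell_j-a_i|<1\text{ for all }i>j\}.$$

The *core* of $C_{j,a}$ is the subset where all these absolute values are at most $1/2$. For a given $j$, each point lies in at least one core and in at most $2^{n-j}$ cylinders. Hence, by (6),

$$|\Gamma_j|+t_j\le M^{-2},\qquad\|\nabla\Gamma_j\|_1\le3n2^nM^{-3}\le M^{-2}. \tag{7}$$

Next define, successively for $j=1,\dots,n$,

$$\theta_j(y)=\prod_{i<j}\chi(2^jg_i(y)),\qquad g_j(y)=y_j+\theta_j(y)\,\psi(h_j(y)/t_j). \tag{8}$$

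Let $V$ be the Pascal matrix, $V_{ij}=\binom{i+j-2}{i-1}$. It is totally positive (see [16]) and integral, so all its minors are at least 1. Its entries are at most $4^{n-1}$. Using Cramer's rule for the inverse, we get

$$\|V\|,\ \|V^{-1}\|\le2^{3n^2}\le M/2. \tag{9}$$

Our hard mappings are

$$G(x)=VD\,g\big(V(x-e/2)\big),\qquad D=\operatorname{diag}\big(M^{-13n-4j}\big)_{j=1}^n. \tag{10}$$

They are of class $C^\infty$. An evaluation of $G$ at $x$ is equivalent to an evaluation of $g$ at $y=V(x-e/2)$.

**Lemma 3** *For all values of the parameters and all $x$, we have $\|G'(x)\|\le1$, and every minor of order $r$ of $G'(x)$ is at least $\varepsilon^r$. In particular, $G$ is a 1-Lipschitz $P$-function.*

*Proof* Let $e_j$ be the $j$th unit vector. Since $\theta_j$ depends on $y$ only through $g_1,\dots,g_{j-1}$, differentiation of (8) gives

$$\nabla g_j=e_j+s_j(e_j-\nabla\Gamma_j)+\sum_{i<j}N_{ji}\nabla g_i,$$

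where $s_j=\theta_j\psi'(h_j/t_j)/t_j\in[0,2/t_j]$ and $|N_{ji}|\le3\cdot2^n$. In matrix form,

$$(I-N)g'=\Sigma B.$$

Here $N$ is strictly lower triangular, $\Sigma=\operatorname{diag}(1+s_j)$, and row $j$ of $B$ is the transpose of $e_j-\frac{s_j}{1+s_j}\nabla\Gamma_j$. Consequently

$$G'=U\,(D\Sigma)\,W,\qquad U=V(I-DND^{-1})^{-1},\qquad W=BV. \tag{11}$$

By (7), $\|B-I\|\le M^{-2}$. The entries of $DND^{-1}$ are $M^{-4(j-i)}N_{ji}$ with $i<j$, so $\|DND^{-1}\|\le M^{-3}$. Hence $\|(I-DND^{-1})^{-1}-I\|\le M^{-2}$. By (9),

$$\|U-V\|\le1/M,\qquad\|W-V\|\le1/M.$$

The entries of $U$, $V$ and $W$ are at most $4^n$ in absolute value. So a minor of $U$ or $W$ differs from the corresponding minor of $V$ by at most

$$n\cdot n!\,4^{n^2}/M\le2^{3n^2}/M\le1/2.$$

Thus all the minors of $U$ and $W$ are at least $1/2$.

Since $1/t_j\le M^{13n-2}$, the diagonal entries of $D\Sigma$ lie in $[M^{-17n},M^{-4}]$. Apply the Cauchy–Binet formula to (11). Every term in the expansion of a minor of order $r$ is at least $\frac14M^{-17nr}\ge\varepsilon^r$. Finally, $\|G'\|\le M\cdot M^{-4}\cdot M\le1$. □

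**Lemma 4** *If $\|p\|\le\varepsilon$, there is a point $\bar x$ such that*

$$G(\bar x)=p,\qquad\|\bar x-e/2\|\le1/M,\qquad V(\bar x-e/2)\in Z_n.$$

*It is the only solution of $\mathrm{VI}(K,G-p)$ for each of $K=[0,1]^n$, $K=\mathbb R^n_+$ and $K=\mathbb R^n$.*

*Proof* Let $b=D^{-1}V^{-1}p$. By (6) and (9), $\|b\|\le M^{-2}$. The function $\Gamma_j$ depends only on $y_{j+1},\dots,y_n$. So we may choose $y_n,\dots,y_1$, in this order, such that

$$y_j+\psi(h_j(y)/t_j)=b_j,\qquad|h_j(y)|\le t_j.$$

Indeed, by (7), the left-hand side of the equation is below $-1/2$ at $y_j=\Gamma_j-t_j$ and above $1/2$ at $y_j=\Gamma_j+t_j$.

Then $y\in Z_n$ and $\|y\|\le M^{-2}$. Since $2^n\|b\|\le1/2$, induction on $j$ gives $\theta_j(y)=1$ and $g_j(y)=b_j$. Thus $\bar x=e/2+V^{-1}y$ has the three stated properties, and it solves $\mathrm{VI}(K,G-p)$.

As $K$ is a product of intervals, any solution $x$ satisfies $(x_i-\bar x_i)(G_i(x)-G_i(\bar x))\le0$ for all $i$. Since $G$ is a $P$-function, $x=\bar x$. □

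The next lemma describes what an evaluation reveals about a single parameter. Observe that $Z_{j-1}$, $\theta_j$ and $g_1,\dots,g_{j-1}$ do not depend on $\gamma_{j,a}$.

**Lemma 5** *Consider two families of parameters that differ only in $\gamma_{j,a}$. The corresponding mappings $g$ coincide near $y$ in each of the following cases:*

*(i) $y\notin Z_{j-1}\cap C_{j,a}$;*

*(ii) the two values of $h_j(y)$ are both greater than $t_j$, or both less than $-t_j$.*

*Proof* We first show that $\theta_{k+1}$ vanishes outside $Z_k$. Suppose that $\theta_{k+1}(y)\ne0$. Then $|g_i(y)|<2^{-k-1}$ for all $i\le k$. It follows that $\theta_i(y)=1$ for $i\le k$, and so

$$|\Gamma_i+h_i+\psi(h_i/t_i)|=|g_i|<1/4\quad\text{at }y.$$

By (7), this is impossible if $|h_i(y)|>t_i$. Hence $y\in Z_k$. Since the sets $Z_k$ decrease with $k$, we obtain

$$g_i(y)=y_i\quad\text{for all }i>k\text{ on the open set }\mathbb R^n\setminus Z_k. \tag{12}$$

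If $y\notin C_{j,a}$, each function $h_i$ is the same near $y$ for the two families. If $y\notin Z_{j-1}$, apply (12) with $k=j-1$. This proves (i).

In case (ii), $g_j=y_j\pm\theta_j$ near $y$, with the same sign for both families. The later components are given by (12) with $k=j$. □

We can now prove the main result.

**Theorem 3** *Let $L=\log_2(1/\varepsilon)\ge80n^3$, and let $K$ be $[0,1]^n$, $\mathbb R^n_+$ or $\mathbb R^n$. Consider a randomized algorithm that makes at most $(L/(6n))^n$ evaluations, each returning the derivatives of all orders. Then there is a 1-Lipschitz $C^\infty$ mapping $G$ such that:*

*(i) for all $x$ and $r$, every minor of order $r$ of $G'(x)$ is at least $\varepsilon^r$;*

*(ii) the algorithm outputs an $\varepsilon$-solution of $\mathrm{VI}(K,G)$ with probability at most $1/8$.*

*Proof* Choose the parameters $\gamma_{j,a}$ independently and uniformly in $[0,1]$, and define $G$ by (10). Lemma 3 gives (i). By averaging, it suffices to bound the probability of success for each fixed value of the seed. So we assume that the algorithm is deterministic.

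Regard the output as one more evaluation point. Let $y^1,\dots,y^T$ be all these points in the coordinates $y=V(x-e/2)$, and call them *queries*. Since $L/(6n)<q-1$, we have

$$T<q^n\le M.$$

By Lemma 4, success requires a query in $Z_n$. Define

$$d_j(y,y')=\max_{i>j}|y_i-y_i'|\quad(0\le j<n),\qquad d_n=0.$$

By (7),

$$|h_j(y)-h_j(y')|\le2d_{j-1}(y,y'). \tag{13}$$

Fix a pair $(j,a)$. Call a query *new* if it lies in $Z_{j-1}\cap C_{j,a}$ and its $d_{j-1}$-distance from each earlier query in this set exceeds $t_j/2$. Let $E_{j,a}$ be the event that the following three conditions hold:

* some query lies in $Z_j\cap C_{j,a}$;
* the first such query lies in the core of $C_{j,a}$;
* fewer than $q$ new queries precede it.

We show that these events are unlikely, and that $Z_n$ is not reached unless one of them occurs.

*Step 1: the probability of one event.* Fix all the parameters except $\gamma=\gamma_{j,a}$. To each value of $\gamma$ for which $E_{j,a}$ occurs, attach a label $(k,\sigma)$. Here $k$ is the index of the first query in $Z_j\cap C_{j,a}$, and $\sigma$ is the list of the signs of $h_j$ at the new queries before it. There are at most $M2^q=M^5$ labels.

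We claim that two values of $\gamma$ with the same label give the same point $y^k$. We show by induction that, before index $k$, the two runs have the same queries, the same answers, and the same signs of $h_j$ at the queries in $Z_{j-1}\cap C_{j,a}$.

Suppose that this holds before an index $l<k$. Then $y^l$ is common to both runs. If $y^l\notin Z_{j-1}\cap C_{j,a}$, the answers agree by Lemma 5(i).

Otherwise $|h_j(y^l)|>t_j$ in both runs, because $l<k$. Moreover, $y^l$ is new in both runs or in neither. If it is new, the sign of $h_j(y^l)$ is the same entry of $\sigma$ in both. If it is not new, (13) shows that this sign equals the sign at an earlier query of $Z_{j-1}\cap C_{j,a}$ within distance $t_j/2$. In either case the signs agree, and so do the answers, by Lemma 5(ii). This proves the claim.

Since $y^k$ lies in the core, $h_j(y^k)$ is an affine function of $\gamma$ with slope $-M^{-3}\ell_j$. As $|h_j(y^k)|\le t_j$, the values of $\gamma$ with a given label lie in an interval of length $2M^{-8}$. Hence the conditional probability of $E_{j,a}$ is at most $2M^{-3}$.

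*Step 2: the union of the events.* By Lemma 5(i), the queries up to and including the first one in $C_{j,a}$ do not depend on $\gamma_{j,a}$. So the other parameters determine whether some query lies in $C_{j,a}$. Step 1 therefore gives

$$\Pr(E_{j,a})\le2M^{-3}\Pr(\text{some query lies in }C_{j,a}).$$

There are at most $M$ queries, and each lies in at most $\sum_j2^{n-j}\le M$ cylinders. Summing over $(j,a)$, we obtain

$$\Pr\Big(\bigcup_{j,a}E_{j,a}\Big)\le2/M\le1/8. \tag{14}$$

*Step 3: counting the queries.* Assume that no event $E_{j,a}$ occurs, and put $R_j=3M\ell_j$. We prove by induction on $j$ that

$$y^k\in Z_j\quad\Longrightarrow\quad\#\{l:d_j(y^l,y^k)\le R_j\}\ge q^j. \tag{15}$$

For $j=0$, take $l=k$. Let $j\ge1$ and $y^k\in Z_j$. Starting from $y^k$, move to an earlier query in $Z_j$ at $d_j$-distance at most $2\ell_j$, and repeat as long as possible. This ends at a query $\hat y\in Z_j$ with $d_j(\hat y,y^k)\le2M\ell_j$.

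Choose $a$ such that $\hat y$ lies in the core of $C_{j,a}$. This cylinder has $d_j$-diameter at most $2\ell_j$, so $\hat y$ is the first query in $Z_j\cap C_{j,a}$. Since $E_{j,a}$ does not occur, there are $q$ queries in $Z_{j-1}\cap C_{j,a}$ whose mutual $d_{j-1}$-distances exceed $t_j/2$.

We have $2R_{j-1}=6t_j/M\le t_j/2$. So the $d_{j-1}$-balls of radius $R_{j-1}$ around these $q$ queries are disjoint. By the induction hypothesis, each ball contains at least $q^{j-1}$ queries. Since $d_j\le d_{j-1}$, all these queries lie within $d_j$-distance

$$R_{j-1}+2\ell_j+2M\ell_j\le R_j$$

of $y^k$. This proves (15).

As $T<q^n$, it follows that no query lies in $Z_n$. Together with (14), this proves (ii). □

**Corollary 1** *For fixed $n$ and $\eta\to0$, the worst-case number of evaluations needed to find $z\in\Omega$ with $f(z)\le\eta$, over all smooth 1-Lipschitz $P_0$-functions, is $\Theta(\log^n(1/\eta))$. For every $n$ and $\eta=2^{-320n^3-8}$, it exceeds $(13n^2)^n$. Both statements hold for deterministic algorithms and for randomized algorithms with success probability at least $1/2$.*

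*Proof* Combine Lemma 1 with Theorems 2 and 3. For the second statement take $\varepsilon=2^{-80n^3}$. □

One evaluation of $G$ determines $f$ and all its derivatives at the corresponding point. So the lower bound applies to every solver that minimizes (4) using values and derivatives, although all the stationary points are solutions by Theorem 1.

**Remark.** Bounds on higher derivatives do not change the order of growth. Fix $n$ and $s$. By (8) and (10), the derivatives of $G$ of orders $1,\dots,s$ are bounded by $M^c\le\varepsilon^{-c}$, where $c$ depends only on $n$ and $s$. For the mapping $\varepsilon^cG$ they are bounded by 1, and its $\varepsilon^{c+1}$-solutions are the $\varepsilon$-solutions for $G$. Replacing $\varepsilon$ by $\varepsilon^{c+1}$ changes $L$ only by a constant factor.

## 4 Variational inequalities on products of convex sets

Let now $K=K_1\times\dots\times K_m$, where each $K_i\subset\mathbb R^{n_i}$ is compact and convex with nonempty interior. In this section $x_i$ and $G_i$ denote blocks, $|\cdot|$ is the Euclidean norm, and $\|x\|=\max_i|x_i|$. Lipschitz constants and $\varepsilon$-solutions refer to this norm.

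The mapping $G$ is a *Cartesian $P_0$-function* [8] if (3) holds with the product read as an inner product. For $m=1$ this is monotonicity. Lemma 2 and its proof remain valid with the same reading and with $m$ in place of $n$.

**Theorem 4** *Fix $K$ as above, and consider the 1-Lipschitz Cartesian $P_0$-functions with $\|G\|\le1$ on $K$. As $\varepsilon\to0$, the worst-case number of evaluations needed to find an $\varepsilon$-solution is $\Theta(\log^m(1/\varepsilon))$. The upper bound is deterministic. The lower bound holds for $C^\infty$ mappings and for randomized algorithms with success probability at least $1/2$.*

*Proof* Throughout, constants may depend on $K$, and $\varepsilon$ is sufficiently small.

*Lower bound.* Let $\hat G$ be a mapping (10) in dimension $m$, and let $c$ be an interior point of $K$. Write $x_i-c_i=(\pi_i(x)-1/2,\ x_i^\circ)$ with $\pi_i(x)\in\mathbb R$, and define

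$$G_i(x)=\kappa\,\big(\hat G_i(\pi(x)),\ x_i^\circ\big).$$

The mapping $\hat G$ is 1-Lipschitz and has a zero near $e/2$. So $G$ satisfies the required bounds for a small constant $\kappa>0$. Moreover, (3) holds strictly. If $\pi(x)\ne\pi(x')$, use the index given by the $P$ property of $\hat G$; otherwise use any block in which $x$ and $x'$ differ. Hence $\mathrm{VI}(K,G-p)$ has at most one solution.

If $\|p\|\le\kappa\varepsilon$, Lemma 4 provides a solution of $G(x)=p$ within distance $1/M+\varepsilon$ of $c$, and hence in $K$. Thus every $\kappa\varepsilon$-solution $x$ for $G$ gives an $\varepsilon$-solution $\pi(x)$ for $\hat G$. An evaluation of $G$ costs one evaluation of $\hat G$, so Theorem 3 applies.

*Upper bound.* Let $R=\max\{1,\max_K\|x\|\}$, and take $\lambda=\varepsilon/(2R)$ in Lemma 2. For $v\in K_{k+1}\times\dots\times K_m$, let $\xi_k(v)$ be the point of $K$ whose last blocks are $v$ and whose first $k$ blocks satisfy their variational inequalities for $A$. It exists by compactness and continuity [8]. By Lemma 2, it is unique and $\rho^m$-Lipschitz in $v$.

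Fix $k\ge1$ and $v$, and put $\Phi(\zeta)=A_k(\xi_{k-1}(\zeta,v))$ for $\zeta\in K_k$. This mapping has Lipschitz constant $\Lambda=2\rho^m$. It is also strongly monotone with modulus $\lambda$. Indeed, for two points $x,x'$ of the form $\xi_{k-1}(\cdot,v)$ and $i<k$,

$$(x_i-x_i')^\top(G_i(x)-G_i(x'))\le-\lambda|x_i-x_i'|^2,$$

so the index in (3) must be $k$.

The solution $\zeta^*$ of $\mathrm{VI}(K_k,\Phi)$ satisfies $\xi_k(v)=\xi_{k-1}(\zeta^*,v)$. With $\Pi$ the projection onto $K_k$, the standard residual bounds for strongly monotone problems [8] are

$$\frac{\lambda}{1+\Lambda}|\zeta-\zeta^*|\le|\zeta-\Pi(\zeta-\Phi(\zeta))|\le(2+\Lambda)|\zeta-\zeta^*|. \tag{16}$$

Suppose that we can compute $\xi_{k-1}$ with error at most $\eta<1/2$. This gives approximations $\tilde\Phi$ of $\Phi$ with error at most $2\eta$ and norm at most 4. Apply the center of gravity method on $K_k$: at the centroid $\zeta$ of the current set, keep the points $\zeta'$ with $\tilde\Phi(\zeta)^\top(\zeta'-\zeta)\le0$, and stop if $\tilde\Phi(\zeta)=0$. Each cut keeps at most two thirds of the volume [11].

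If $|\zeta-\zeta^*|>4\eta/\lambda$, then

$$\tilde\Phi(\zeta)^\top(\zeta-\zeta^*)\ge\lambda|\zeta-\zeta^*|^2-2\eta|\zeta-\zeta^*|>8\eta^2.$$

In this case the method does not stop, and the cut keeps all the points of $K_k$ within $\eta^2$ of $\zeta^*$. These points have volume at least a constant times $\eta^{2n_k}$. Therefore one of the first $O(\log(1/\eta))$ centroids lies within $4\eta/\lambda$ of $\zeta^*$.

Select the centroid that minimizes $|\zeta-\Pi(\zeta-\tilde\Phi(\zeta))|$. By (16), the point computed for this centroid approximates $\xi_k(v)$ with error at most $\varepsilon^{-C}\eta$, for a constant $C$.

The point $\xi_0(v)=v$ is known exactly. Starting with $\eta=\varepsilon^{Cm+2}$, we thus find $x$ within $\varepsilon^2$ of the solution of $\mathrm{VI}(K,A)$ with $O(\log^m(1/\varepsilon))$ evaluations. Let $\hat x$ be the projection of $x-A(x)$ onto $K$. Then $\|\hat x-x\|\le4\varepsilon^2$, and $\hat x$ solves $\mathrm{VI}(K,G-p)$ with

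$$p=A(\hat x)-A(x)+x-\hat x-\lambda\hat x.$$

Since $\|p\|\le12\varepsilon^2+\varepsilon/2\le\varepsilon$, the proof is complete. □

## 5 Conclusions

On a box, the $P_0$ condition excludes spurious stationary points of the natural merit function (Theorem 1). For Lipschitz mappings in fixed dimension, it also reduces the number of evaluations from a power of $1/\varepsilon$ to $O(\log^n(1/\varepsilon))$ (Theorem 2). This order cannot be improved by randomization, by higher derivatives, or by assuming that the Jacobians are totally positive (Theorem 3). On a fixed product of convex bodies, the exponent is the number of factors (Theorem 4).

Monotonicity and the $P_0$ condition therefore give the same guarantee on stationary points, but their worst-case costs are exponentially far apart. No choice of merit function closes this gap. Neither does any semismooth Newton, smoothing or interior point method that accesses $G$ through its values and derivatives.

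These are worst-case results about evaluations at high accuracy. The hard mappings depend on $\varepsilon$, so the results are compatible with fast local convergence on each fixed problem. They do not determine the cost when $\varepsilon$ is only polynomially small in $n$. They also give no lower bound on the arithmetic cost of the $P$-matrix Linear Complementarity Problem [5], whose data are revealed by $n+1$ evaluations.
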